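# Almost Sure Convergence Rates of the $(1,\lambda)$ Evolutionary Algorithm with Ideal Step Sizes for Convex Functions in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(1,\lambda)$ evolutionary algorithm replaces its parent by the best of $\lambda\ge2$ random points on a surrounding sphere. Its known convergence guarantees for strongly convex functions deteriorate with the condition number $Q$ and improve with $\lambda$. This work investigates how far they can be improved if the step sizes may be chosen with complete knowledge of the objective function. For convergence with probability 1 in the plane, both trends turn out to be misleading. First, for each $\lambda$ a single (non-explicit) geometric rate is attainable on every convex function with a unique minimum point, whatever its conditioning. No such result holds in mean or in higher dimensions. Second, for each large $Q$ there is a strongly convex function on which every step size rule has a rate of at least $1-Q^{-\Omega(1)}$ whenever $\lambda$ lies between $\log Q$ and a small power of $Q$. On this function two offspring are polynomially faster than $\lceil\log Q\rceil$ offspring, even if only generations are counted. No quadratic function shows this slowdown.

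## 1 Introduction

Rudolph (1997) proved that the $(1,\lambda)$ evolutionary algorithm (EA) minimizes every $(K,Q)$–strongly convex function at the rate $1-M_\lambda^2/Q^2$ or better, both in mean and with probability 1. Here $M_\lambda<1$ is the expected maximum of the first coordinates of $\lambda$ random unit vectors, and the step size is computed from the length of the gradient. The bound suggests that ill-conditioning always hurts and that additional offspring always help. To see whether these are properties of the algorithm or only of one step size rule, one has to optimize over all rules.

Several lines of work bear on this question. A linear dependence on $Q$ was obtained for random line searches by Stich, Müller, and Gärtner (2013), and for the $(1+1)$–EA with success-based step sizes in high dimension by Morinaga et al. (2021, 2022). Jägersküpper (2006) showed that the 1/5–rule does need time proportional to $Q$ on certain quadratic forms. The general lower bounds of Auger and Hansen (2006) and of Fournier and Teytaud (2011) cover wide classes of rules, but they do not involve $Q$ and they weaken as $\lambda$ grows. Step sizes computed from the optimum or the gradient are the customary benchmark in this theory (Auger and Hansen 2006; Akimoto, Auger, and Hansen 2020). Gissler (2026) proved that certain evolution strategies converge near a sufficiently smooth minimum at the rate of its quadratic model. Harmful effects of large populations are known for discrete multimodal problems (Chen et al. 2012).

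The present work concerns convergence with probability 1 in the plane and adds two points. First, for fixed $\lambda$ the dependence on $Q$ can be removed altogether, and neither smoothness nor strong convexity is needed. This is shown in section 3. Second, the rate so obtained necessarily deteriorates exponentially with $\lambda$. Section 4 constructs a strongly convex function on which an intermediate number of offspring makes every step size rule polynomially slow in $Q$. Section 2 prepares these results with definitions and three elementary comparisons, and conclusions are drawn in section 5.

Three ideas in section 3 are borrowed. Noise proportional to a scalar deviation stabilizes it with probability 1 (Khasminskii 2012). The length of a steepest descent curve is controlled by the perimeter of its convex hull (Manselli and Pucci 1991; see also Daniilidis, Ley, and Sabourau 2010). Finally, Lemma 4 is a finitary differentiation theorem of the kind used by Tao (2009).

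## 2 Optimal Convergence Rates

Let $n,\lambda\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be convex with a unique minimum point. It may be assumed that this point is the origin and that $f(0)=0$. The function is $(K,Q)$–*strongly convex* if $f(x)-K\|x\|^2/2$ is convex, with $K>0$, and $\nabla f$ is Lipschitz continuous with constant $L=KQ$.

DEFINITION 1
The $(1,\lambda)$–EA starts at a point $X_0\ne0$. In generation $k$ it draws $\lambda$ independent uniform unit vectors $U_i$ and lets $X_{k+1}$ be the best of the points $X_k+r_kU_i$, with ties broken at random. A *step size rule* is any measurable way of choosing $r_k>0$ before these vectors are drawn. It may depend on $f$ and on the entire past. □

DEFINITION 2
The *optimal rate* $c_\lambda(f)$ is the infimum of all $c\in(0,1)$ for which some step size rule achieves $c^{-k}f(X_k)\to0$ with probability 1 (w.p.1). It equals 1 if there is no such $c$. The optimal rate in mean, $\bar c_\lambda(f)$, is defined likewise. □

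All bounds below hold for every $X_0\neq0$. The Borel–Cantelli lemma gives $c_\lambda(f)\le\bar c_\lambda(f)$.

For a single generation with parent $x$ and step size $r$, write $X^+=x+rU^+$ for the selected offspring. With respect to the uniform distribution $\sigma$ on the unit sphere,

$$U^+\text{ has a density }w(f(x+ru)),\quad\text{where } w\text{ is nonincreasing and }0\le w\le\lambda. \tag{1}$$

Let $\Pi$ be the projection onto the first two coordinates. The ratio $\|\Pi X^+\|/(\|\Pi x\|+r)$ is at most 1, and by (1) it is below $t$ with probability $O(\sqrt t)$, uniformly in $x$ and $r$. Its logarithm therefore has a bounded second moment. Consequently, the strong law for martingale differences with bounded variances turns a bound on the conditional drift of $\log\|\Pi X_k\|$ into the same asymptotic bound on $k^{-1}\log\|\Pi X_k\|$ w.p.1. A bounded function of $X_k$ may be added to the logarithm. This will be called the *drift argument*.

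THEOREM 1

(a) If $f$ is $(K,Q)$–strongly convex, then
$$\bar c_\lambda(f)\le\frac{Q(1-M_\lambda^2)}{Q(1-M_\lambda^2)+M_\lambda^2}.$$
For $n=2$ this is at most $20\,Q/\lambda^2$.

(b) If $n=2$ and $f$ is a positive definite quadratic form, then $c_\lambda(f)\le2\pi/(\lambda+1)$.

(c) Fix $n$, $\lambda$ and $j<n$, and let $f(u,v)=\|u\|^2+Q\|v\|^2$ with $u\in\mathbb R^j$ and $v\in\mathbb R^{n-j}$. As $Q\to\infty$, one has $\bar c_\lambda(f)\to1$ if $j=1$, and $c_\lambda(f)\to1$ if $j=2$.

PROOF:
(a) Let $t$ be the claimed bound and take $r=(1-t)\|x\|/M_\lambda$. The offspring $Y$ nearest to the origin has mean $tx$, and $\mathsf E\|Y-tx\|^2=r^2(1-M_\lambda^2)$. Hence
$$\mathsf E f(X^+)\le \mathsf Ef(Y)\le tf(x)-\tfrac K2t(1-t)\|x\|^2+\tfrac L2r^2(1-M_\lambda^2)=tf(x).$$
For $n=2$ one has $M_\lambda=\mathsf E\cos\phi$, where $\phi$ is the minimum of $\lambda$ uniform variables on $[0,\pi]$. Thus $t\le Q(1-M_\lambda^2)\le Q\,\mathsf E\phi^2\le2\pi^2Q/\lambda^2$.

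(b) Let $f=a_1x_1^2+a_2x_2^2$ with $a_1\le a_2$, and take $r=\|x\|$. By scaling, assume $x=e^{i\alpha}$. An offspring is $2\cos(\theta-\alpha)e^{i\theta}$ with $\theta$ uniform modulo $\pi$. Put $u=|\cos(\theta-\alpha)|$ and $v=|\sin\theta|$. The offspring has norm $2u$ and value $4a_1u^2+4(a_2-a_1)u^2v^2$.

The reflection $\theta\mapsto\alpha+\pi/2-\theta$ exchanges $u$ and $v$, and by (1) selection favors the point with $u\le v$. Hence $2\,\mathsf E\log u^+\le\mathsf E\log(u^+v^+)$. Since $4a_2u^2v^2\le f\le4a_2u^2$, one has $u^+v^+\le\min_iu_i$, whose mean is at most $\pi/(2\lambda+2)$. So $\mathsf E\log\|X^+\|^2\le\log(2\pi/(\lambda+1))$, and the drift argument applies.

(c) Fix $t\in(0,1)$. After one generation $u\ne0$ w.p.1. If $r\le t\|u\|$, then $\|u^+\|\ge(1-t)\|u\|$.

Otherwise the first term of $f$ varies by at most $5r^2/t$ among the offspring. Let $(\tilde u,\tilde v)$ be the offspring with the smallest second term. It is selected unless two of the values $2b'V_i+\|V_i\|^2$ are within $5/(tQ)$ of each other, where $b=v/r$ and $V_i$ is the $v$–part of $U_i$. After division by $1+\|b\|$, these polynomials lie in a compact family whose members all have continuous distributions. The exceptional event therefore has probability at most some $\epsilon_Q\to0$, uniformly in $b$.

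The increment $\tilde u-u$ is spherically symmetric. For $j=1$ this gives $\mathsf E|\tilde u|\ge\max\{|u|,cr\}$ with a constant $c>0$, and so $\mathsf E|u^+|\ge(1-O(\epsilon_Q))|u|$. For $j=2$, subharmonicity gives $\mathsf E\log\|\tilde u\|\ge\log\|u\|$, and the Cauchy–Schwarz inequality yields $\mathsf E\log\|u^+\|\ge\log\|u\|-O(\sqrt{\epsilon_Q})$. Iterate the first bound, apply the drift argument to the second, and let $Q\to\infty$ and then $t\to0$. □

By part (c), for fixed $\lambda$ a rate independent of $Q$ is impossible in mean, and it is impossible w.p.1 if $n\ge3$. The next section shows that it exists in the remaining case.

## 3 A Convergence Rate for All Convex Functions in the Plane

From now on $n=2$, and $D(x,r)$ is the closed disc with center $x$ and radius $r$. The idea is to use a path of steepest ascent from the optimum as a guide. Short steps carry the parent down this path while essentially preserving its distance from the path. Where the path is nearly straight, that distance is a scalar and can be reduced by noise.

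DEFINITION 3
A unit vector $\nu$ is a *normal* at $y$ if $\nu'(z-y)\le0$ whenever $f(z)\le f(y)$. □

LEMMA 1
Let $v$ be a unit vector, and suppose $\nu'v\ge\beta$ for all normals $\nu$ at all points of $D(x,r)$. Then $\mathsf E[v'U^+]\le\lambda|\beta|$ if $\beta\le0$, and $\mathsf E[v'U^+]\le-\beta/6$ if $\beta>0$.

PROOF:
Let $\Omega=\{f\le t\}$ and $A=\{u:\|u\|=1,\ x+ru\in\Omega\}$, and suppose $F=\sigma(A)>0$. Let $\Gamma$ be the part of $\partial\Omega$ in the open disc. The outer normal integrates to zero over the boundary of the convex body $\Omega\cap D(x,r)$, so
$$2\pi r\int_Av'u\,d\sigma=-\int_\Gamma v'\nu\,ds\le-\beta\,\mathrm{length}(\Gamma).$$
The body lies in the disc and contains the convex hull of $x+rA$. Comparison of perimeters gives $2r\sin(\pi F)\le\mathrm{length}(\Gamma)\le2\pi r$. Thus $\int_Av'u\,d\sigma$ is at most $|\beta|$ if $\beta\le0$, and at most $-\beta F(1-F)$ if $\beta>0$. By passing to the limit, the same holds for $\Omega=\{f<t\}$.

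The density (1) equals $\int_0^\lambda1_{A_s}\,ds$ with sets $A_s$ of these two types. This proves the first claim.

If $\beta>0$, then $f$ strictly increases in direction $v$ within the disc, so no value is taken on more than half of the circle. Hence some sublevel set $A$ has measure $F\in[1/4,3/4]$. With $F_s=\sigma(A_s)$,
$$\int_0^\lambda F_s(1-F_s)\,ds\ge\int_0^\lambda[\sigma(A_s\cap A)-F_sF]\,ds=1-(1-F)^\lambda-F\ge\frac3{16},$$
which proves the second claim. □

The path is a polygon with $N$ edges of length $h=1/N$. Put $z_0=0$. Given $z_{m-1}$, let $z_{m-1}+2h\nu_m$ with $\|\nu_m\|=1$ maximize $f$ on $D(z_{m-1},2h)$. Let $\Omega_m$ be the closed sublevel set of this maximum value, and put $z_m=z_{m-1}+h\nu_m$.

The maximizer lies on $\partial\Omega_m$, and a supporting line there must be tangent to the disc. Therefore
$$D(z_m,h)\subseteq\Omega_m\subseteq\{y:\nu_m'(y-z_m)\le h\}. \tag{2}$$
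The sets $\Omega_m$ increase with $m$. For $l<m$ it follows that $D(z_l,2h)\subseteq\Omega_m$, and (2) gives
$$\nu_m'(z_l-z_{m-1})\le0 . \tag{3}$$

LEMMA 2
For all $i$ and $j$ one has $|i-j|\,h\le9\,\|z_i-z_j\|$.

PROOF:
Let $j<i$, and let $H_m$ be the convex hull of $z_j,\dots,z_m$. By (3), $\|z_m-z_l\|$ is nondecreasing in $m\ge l$. Hence any two earlier vertices subtend an angle of at most $\pi/2$ at $z_m$. The outer normals of $H_m$ at $z_m$ thus form an arc of length at least $\pi/2$. By (3) this arc contains $\nu_{m+1}$, and so it contains an arc of length $\pi/4$ ending at $\nu_{m+1}$.

The perimeter is the integral of the support function. It therefore grows by at least $h\sin(\pi/4)$ from $H_m$ to $H_{m+1}$. Since $H_i\subseteq D(z_j,\|z_i-z_j\|)$ and $2\pi\sqrt2<9$, the claim follows. □

The step size rule will maintain an index $m$ and the potential
$$W(x,m)=\|x-z_m\|^2+4mh^2 .$$
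Notice that $W(x,0)=\|x\|^2$ and
$$W(x,m-1)-W(x,m)=2h\,\nu_m'(x-z_m)-3h^2. \tag{4}$$

LEMMA 3
If $m\ge1$ and $W(x,m-1)>W(x,m)$, then the step size $r=h/8$ gives $\mathsf E\,W(X^+,m)\le W(x,m)-h^2/48$.

PROOF:
By (2) and (4), the disc $D(x,r)$ misses $\Omega_m$. Since $D(z_m,h)\subseteq\Omega_m$, every normal at a point $y\in D(x,r)$ satisfies $\nu'(y-z_m)\ge h$, and hence $\nu'(x-z_m)\ge7h/8$. By Lemma 1 the drift of $W$ is at most $-2r\cdot7h/48+r^2=-h^2/48$. □

The polygon need not be nearly straight at every scale. It must be so, however, on a long range of scales.

DEFINITION 4
Let $\alpha>0$ and let $\gamma:[0,1]\to\mathbb R^2$ be 1–Lipschitz. A point $t$ is $(\alpha,d)$–*flat* if $[t-30d,t+30d]\subseteq[0,1]$ and there is a vector $q$ such that $\|\gamma(s)-\gamma(t)-(s-t)q\|\le\alpha d$ for all $s$ in this interval. □

LEMMA 4
Let $\alpha,d_0>0$ and let $\delta(\cdot)$ be a positive function. There is a $d_*>0$ with the following property. For every 1–Lipschitz $\gamma$ there is a $d_1\in[d_*,d_0]$ such that the points which are $(\alpha,d)$–flat for all $d\in[\delta(d_1),d_1]$ have measure at least $1/2$.

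PROOF:
Otherwise there are curves $\gamma_k$ with $\gamma_k(0)=0$ for which no $d_1\in[1/k,d_0]$ works. A subsequence converges uniformly to a Lipschitz curve $\gamma$, which is differentiable almost everywhere. Hence for some $d_1\le d_0$ a set of measure at least $1/2$ is $(\alpha/2,d)$–flat for $\gamma$ and all $d\le d_1$. This $d_1$ works for $\gamma_k$ as soon as $1/k\le d_1$ and $\sup\|\gamma_k-\gamma\|\le\alpha\delta(d_1)/4$, a contradiction. □

Now let $\gamma$ be the polygon parametrized by arc length, so that $z_m=\gamma(mh)$. Put $\kappa=1/(2000\lambda^2)$.

LEMMA 5
There is an $\alpha\in(0,1)$, depending only on $\lambda$, with the following property. Let $W(x,m)=d^2\le1$ and $4h\le\alpha d^2$, and suppose that $[(m-1)h,mh]$ contains an $(\alpha,d)$–flat point $t$. Take $r=d/4$, and let $m^+$ minimize $W(X^+,\cdot)$. Then $|m^+-m|\,h\le24d$ and
$$\mathsf E\,W(X^+,m^+)^{1/4}\le(1-\kappa)\,W(x,m)^{1/4}.$$

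PROOF:
The constants in $O(\cdot)$ are absolute, and $\alpha$ is taken small. Lemma 2 implies $\|q\|\ge1/10$. Let $\ell(y)=v'(y-\gamma(t))$ be the signed distance from the line $\gamma(t)+\mathbb Rq$, oriented so that $0\le\ell(x)\le d+h$.

Let $y\in D(x,r)$, so that $\|y-\gamma(t)\|\le1.3d$. The projection of $y$ onto the line is $\gamma(t)+sq$ with $|s|\le13d$, and it is within $\alpha d+h$ of a vertex. Thus an index $i$ minimizing $W(y,\cdot)$ satisfies
$$\|y-z_i\|^2\le W(y,i)\le\ell(y)^2+O(\alpha)d^2. \tag{5}$$
In particular $\|z_i-z_m\|\le2.65d$, and Lemma 2 gives $|i-m|\,h\le24d$. Hence $i\ge1$ and $|\ell(z_i)|\le\alpha d$. Together with (5) this yields
$$y-z_i=\ell(y)\,v+O(\sqrt\alpha)\,d. \tag{6}$$

If $\ell(x)\le d/2$, then $|\ell(X^+)|\le3d/4$, and (5) proves the lemma.

Otherwise $\ell\ge d/4$ on the disc. Since $W(y,i-1)\ge W(y,i)$, equations (2) and (4) show that $f(y)>f(z_i)$. Every normal at $y$ therefore has $\nu'(y-z_i)\ge0$, and (6) gives $\nu'v\ge-O(\sqrt\alpha)$.

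Put $\xi=v'U^+/4$. Lemma 1 gives $\mathsf E\xi\le O(\lambda\sqrt\alpha)$. By (1) one has $\mathsf P\{|v'U^+|\le1/(2\lambda)\}\le1/2$, so $\mathsf E\xi^2\ge1/(128\lambda^2)$. Finally, (5) and $|\xi|\le1/4$ give
$$d^{-1/2}\,W(X^+,m^+)^{1/4}\le\sqrt{1+\xi}+O(\alpha)\le1+\xi/2-\xi^2/12+O(\alpha).$$
Take expectations and choose $\alpha$ small. □

THEOREM 2
For every $\lambda\ge2$ there is a constant $c_\lambda^*<1$ such that $c_\lambda(f)\le c_\lambda^*$ for every convex function $f:\mathbb R^2\to\mathbb R$ with a unique minimum point.

PROOF:
Take $\alpha$ from Lemma 5 and put
$$d_0=\kappa/50,\qquad p(d)=\tfrac14(d/1300)^\lambda,\qquad\delta(d)=\tfrac14\exp(-3/p(d)).$$
Let $d_*$ be given by Lemma 4, and choose $h=1/N$ with $4h\le\alpha\,\delta(d_*)^2$. These constants depend only on $\lambda$.

Construct the polygon for $f$, take its $d_1$ from Lemma 4, and write $p=p(d_1)$ and $\delta=\delta(d_1)\le d_1/200$. Call an index $m\geq1$ *good* if $[(m-1)h,mh]$ contains a point that is $(\alpha,d)$–flat for all $d\in[\delta,d_1]$. At least $N/2$ indices are good.

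The rule works in cycles. Consider a cycle that starts at $x$ with $\|x\|\le1$. Its first step size is $\|x-z_N\|\le2$, or $h$ if $x=z_N$. With probability at least $4p$, all offspring land within $d_1/200$ of $z_N$. If the selected one does not, the cycle ends. Otherwise put $m=N$, so that $W\le(d_1/100)^2$. Then repeat the first applicable move below until $m=0$ or $W>d_1^2$.

1. If $m$ is good and $W\ge\delta^2$, make the step of Lemma 5 and replace $m$ by $m^+$.
2. If lowering $m$ by one does not increase $W$, do so. No generation is used.
3. Otherwise make the step of Lemma 3.

The process $V=W^{1/4}$ is a nonnegative supermartingale with initial value at most $\sqrt{d_1}/10$. Move 1 lowers it in conditional mean by at least $\kappa V\ge\kappa\sqrt{\delta(d_*)}$. By concavity, move 3 lowers it in conditional mean by at least $h^2/192$. Hence there is an integer $T$, depending only on $\lambda$, such that the cycle takes more than $T$ generations with probability at most $1/10$.

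By the maximal inequality, $W$ exceeds $d_1^2$ with probability at most $1/10$. Suppose next that $m=0$ is reached while $W$ stays in $[\delta^2,d_1^2]$. Then every good index was passed by a move 1. Each such move lowers $mh$ by at most $24\sqrt W$, so the sum of $\sqrt W$ over these moves is at least $1/48$. But $\sqrt W\le\sqrt{d_1}\,V$, so this sum has mean at most $d_1/(10\kappa)\le1/500$. This event has probability at most $1/10$ as well.

Thus $W$ falls below $\delta^2$ with probability at least $4/5$. Afterwards it stays below $16\delta^2$ with conditional probability at least $1/2$. In that case the cycle ends with $m=0$ and $\|X\|\le4\delta$.

Abort the cycle after $T$ generations. All of its parents have norm at most 3. Taking the first step into account, its last parent has norm at most $4\delta$ with probability at least $4p\,(2/5-1/10)\ge p$.

Now put $R_0=\|X_0\|$ and run cycle $j$ in units of $R_j$, that is, for the function $f(R_j\,\cdot)$. Put $R_{j+1}=4\delta R_j$ if the cycle ends in the disc of that radius, and $R_{j+1}=3R_j$ otherwise. Only countably many polygons occur, so this defines a measurable rule. The increments of $\log R_j$ are bounded, and their conditional means are at most $\log3+p\log(4\delta)<-1$. It follows that $\limsup k^{-1}\log\|X_k\|\le-1/T$ w.p.1. Since $f$ is locally Lipschitz, one may take $c_\lambda^*=e^{-1/T}$. □

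## 4 A Lower Bound for Intermediate Numbers of Offspring

The first step of each cycle relies on luck, which becomes rarer as $\lambda$ grows. The next result shows that a loss of this kind is unavoidable.

THEOREM 3
There are absolute constants $C,\eta,Q_0>0$ with the following property. For every $Q\ge Q_0$ there is a $(2,Q)$–strongly convex function $f_Q:\mathbb R^2\to\mathbb R$ such that, for all $\lambda\ge2$,
$$c_\lambda(f_Q)\ge1-C\lambda^2\,(Q^{-\eta}+e^{-\eta\lambda}).$$

The function has one narrow valley, and its level sets widen away from the optimum. A circle that crosses the valley twice offers more good points at the outer crossing, so that selection drives the parent outwards. A large $\lambda$ prevents the parent from leaving the valley. The rest of this section makes this precise.

Write $z=(x,y)$, let $\theta(z)\in[0,\pi]$ be the angle between $z$ and the positive $x$–axis, and put $x_-=\max\{-x,0\}$. Fix $b=1/100$ and $a=10^{-4}$. Let $\epsilon>0$ be sufficiently small, and put $p=(300/a)\log(1/\epsilon)$. The letters $C$ and $c$ denote positive absolute constants. With the convex cones $\mathcal C_t=\{\theta\le t\}\cup\{0\}$, define
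$$f(z)=\|z\|^2+\epsilon^{-1600}\int_0^{\pi/2}t^{80}e^{pt}\,\mathrm{dist}(z,\mathcal C_t)^2\,dt+\epsilon^{-k}x_-^2 .$$
Choose the absolute constant $k$ so large that the first two terms together are at most $\epsilon^{60-k}\|z\|^2$. Then
$$x_-\le\sqrt{\epsilon^kf(z)}\le x_-+\epsilon^{30}\|z\|. \tag{7}$$
The squared distance from a convex set is convex and has a 2–Lipschitz gradient. Hence $f$ is $(2,Q)$–strongly convex with $Q=2\epsilon^{-k}$, and this defines $f_Q$.

One has $f(z)=\|z\|^2g(\theta(z))$ with $g$ nondecreasing. For $\theta\le\pi/2$,
$$g(\theta)=1+\epsilon^{-1600}\int_0^\theta(\theta-s)^{80}e^{p(\theta-s)}\sin^2s\,ds .$$
The second term has logarithmic derivative at least $80/\theta+p$, and it exceeds 1 for $\theta\ge\epsilon^{19}$. Therefore
$$\frac{d}{d\theta}\log g\ge\frac{40}\theta+\frac p2\qquad\text{on }[\epsilon^{19},\pi/2]. \tag{8}$$

The potential is $\Phi=\Phi_0+\Lambda\,G(\theta)$ with a parameter $\Lambda\in[1,1/\epsilon]$. Its two parts are defined as follows.

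- For $\theta\le\pi/4$ let $\Phi_0=\log x-400\,y^2/x^2$. Elsewhere let $\Phi_0$ be the continuous extension of the form $\log\|z\|+\text{const}$.
- The continuous function $G$ is constant on $[0,2b]$, has slope $-1$ on $[2b,3\pi/4]$, and equals $\tan(\pi-\theta)$ on $[3\pi/4,\pi]$.

Let $S$ be the circle of radius $r$ around the parent $X$, with arc length normalized to total measure 1. By homogeneity assume $\|X\|=1$, and put $\rho=\min\{r,1\}$. On $S$ the function $G$ differs from its value at $X$ by at most $C\rho$. Moreover, for every $B\subseteq S$ of measure $F>0$,
$$\operatorname{avg}_B\Phi_0-\Phi_0(X)\ge-C\rho\log(e/F). \tag{9}$$
For $r\le1/2$ this follows from Lipschitz continuity. For $r>1/2$ it holds because the points of $S$ with $\|z\|\le t$ have measure at most $Ct$.

DEFINITION 5
A measurable set $A$ is a *lower set* if $S\cap\{f<s\}\subseteq A\subseteq S\cap\{f\le s\}$ for some $s$. □

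LEMMA 6
If $r\ge\epsilon^2$ and $A$ is a lower set of measure $F\in[\epsilon^2,a]$, then
$$\operatorname{avg}_A\Phi-\Phi(X)\ge-C\epsilon-\frac{C\log^2(e/F)}{\Lambda F}.$$

PROOF:
Put $R=\|X\|+r$ and $A^\circ=\{z\in A:|y|>\epsilon^{18}R\}$. A strip of width $w$ meets $S$ in measure at most $C\sqrt{w/r}$. Hence $A\setminus A^\circ$ makes up at most a fraction $C\epsilon^6$ of $A$.

In the right half-plane the ranking is essentially by angle:
$$z\in A^\circ,\quad\tilde z\in S,\quad\theta(\tilde z)+a\rho\le\min\{\theta(z),\pi/2\}\quad\Longrightarrow\quad\tilde z\in A. \tag{10}$$
Indeed, (8) gives $g(\theta(z))/g(\theta(\tilde z))\ge e^{pa\rho/4}=\epsilon^{-75\rho}$. On the other hand, $\|\tilde z\|^2/\|z\|^2$ is at most $e^{5r}$ if $r\le1/2$, and at most $\epsilon^{-36}\le\epsilon^{-72\rho}$ otherwise. So $f(\tilde z)<f(z)$.

By symmetry let $X=e^{i\vartheta}$ with $\vartheta\in[0,\pi]$, and write the points of $S$ as $X+re^{i\psi}$.

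*Step 1: For $\vartheta\le\pi-b$, selection turns the parent towards the valley.* Put $c_0=\sin(b/2)/4\ge2a$ and $\vartheta_1=\max\{\vartheta-2c_0\rho,b\}$. The points with $|\psi|\le b/2$ have angles at most $\vartheta_1$. This is clear if $\vartheta\le b$. Otherwise $\vartheta-\psi\in[b/2,\pi-b/2]$, and by the law of sines the step turns $X$ towards direction $\psi$ by at least $r\sin(b/2)/(1+r)\ge2c_0\rho$.

Suppose that some $z\in A^\circ$ has $\theta(z)>\vartheta_1+c_0\rho$. Then $z$ lies outside this arc. If $\vartheta_1+a\rho\le\pi/2$, then (10) puts the whole arc into $A$. Otherwise $\theta(z)>\pi/2+c_0\rho/2$, so that $z$ has $x_-\ge c\,\epsilon^{20}R$. The first coordinate of every point with $|\psi|\le b/4$ exceeds that of $z$ by at least $cr$, so (7) puts these points into $A$. In both cases $F\ge b/(4\pi)>a$, a contradiction. Thus
$$\theta(z)\le\max\{\vartheta-c_0\rho,\ 2b\}\qquad\text{for all }z\in A^\circ. \tag{11}$$

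*Step 2: The negative axis is unstable.* Let $\omega=\pi-\vartheta\le b$, so that $G(\vartheta)=\tan\omega$. Let $x_0$ be the infimum of $x$ over $A$. If $x_0\ge-2\epsilon^{30}R$, then $G\ge1$ on $A^\circ$.

Otherwise (7) shows that $A$ contains all points of $S$ with $x>x_0+\epsilon^{30}R$. So $A$ differs from the arc $S\cap\{x\ge x_0\}$ by measure at most $C\epsilon^{14}$. On this arc, pair $\psi$ with $-\psi$. If one of the two points has angle at most $3\pi/4$, their mean value of $G$ is at least $1/2$. If not, it equals
$$\frac{\max\{\sin\omega,\ r|\sin\psi|\}}{\cos\omega-r\cos\psi}\ge\tan\omega+r^2|\sin\psi|\cos\psi .$$

Averaging over the arc, and using (11) for the other angles, one obtains for all $\vartheta\ge3b$
$$\operatorname{avg}_AG-G(\vartheta)\ge c\rho^2F-C\epsilon^6.$$
By (9), the quantity in the lemma is then at least $c\Lambda\rho^2F-C\rho\log(e/F)-C\epsilon$. Minimization over $\rho$ proves the lemma for $\vartheta\ge3b$.

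*Step 3: The valley repels.* Let $\vartheta<3b$. By (11), on $A^\circ$ one has $\theta\le3b$ and $G\ge G(\vartheta)$. By (9), the set $A\setminus A^\circ$ contributes at least $-C\epsilon$ to the quantity in the lemma. It therefore suffices to show
$$\operatorname{avg}_{A^\circ}\Phi_0\ge\Phi_0(X). \tag{12}$$
Rescale all lengths by $1/\cos\vartheta<1.001$, so that $X=(1,y_0)$ with $0\le y_0<0.031$. Implication (10) remains true with the new value of $\rho=\min\{r,1\}$.

For $\epsilon^{19}\le\theta\le3b$, inequality (8) gives
$$x\,\partial_xf+0.9\,y\,\partial_yf\le f\cdot\Big(2-0.1\sin\theta\cos\theta\,\frac{d\log g}{d\theta}\Big)<0 .$$
Integrate along the curves $s\mapsto(sx,s^{0.9}y)$, and use that $f$ increases with $|y|$. For $(x,y)\in A^\circ$ and $(\tilde x,\tilde y)\in S$ this yields
$$\tilde x>x,\quad\epsilon^{18}R<|\tilde y|\le(\tilde x/x)^{0.9}|y|\quad\Longrightarrow\quad(\tilde x,\tilde y)\in A^\circ. \tag{13}$$

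*First suppose $y_0\ge r/10$,* so that $r<0.31$. By (13), reflection in the line $x=1$ maps the left part of $A^\circ$ into $A^\circ$. Since $\log x\ge(x-1)-(x-1)^2$ on $S$, the average of $\log x$ is at least $-r^2$.

On $S$ the slope $y/x$ takes both values $y_0\pm r$, and its derivative in $\psi$ is at most $3r$ in modulus. It therefore lies in $[y_0-r/10,\,y_0-r/20]$ on a set of measure at least $1/(120\pi)>a$. Some point of this set is outside $A$, so (10) gives $|y|/x\le y_0-r/40$ on $A^\circ$. Hence $400(y_0^2-y^2/x^2)\ge r^2$ on $A^\circ$, and (12) follows.

*Now suppose $y_0<r/10$.* The points on the right half of $S$ with $|y|\le4ar$ have measure greater than $a$ and angles at most $5a\rho$. By (10), all points of $A^\circ$ have angles at most $6a\rho$. They therefore satisfy $|y|\le r/200$ and $400y^2/x^2\le\rho^2/25$. It remains to show that the average of $\log x$ over $A^\circ$ is at least $\rho^2/25$.

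For $|y|\le r/100$, the circle consists of the points $(1\pm l(y),y)$ with $0.99r\le l(y)\le r$. Both halves have the arc length element $(r/l)\,dy$, where $1\le r/l\le1.02$. Let $Y_\pm$ be the sets of ordinates of $A^\circ$ on the right and left halves, and let $\mu_\pm$ be their Lebesgue measures. By (13) one has $Y_-\subseteq Y_+$, so $A^\circ$ has arc length at most $2.04\mu_+$.

Put $x_1=1+0.99r$. For $y\in Y_-$ with $x=1-l(y)$, implication (13) shows that $Y_+$ contains all $\tilde y$ with
$$\epsilon^{18}R<|\tilde y|\le\min\{(x_1/x)^{0.9}|y|,\ r/100\}.$$
Since $Y_+\subseteq[-r/200,r/200]$, the minimum is attained by the first term. Thus $|y|\le(x/x_1)^{0.9}(\mu_+/2+\epsilon^{18}R)$. As $|y|>\epsilon^{18}R$ on $Y_-$, it follows for $0<\xi\le1$ that
$$\big|\{y\in Y_-:1-l(y)\le\xi\}\big|\le(\xi/x_1)^{0.9}\mu_+ . \tag{14}$$

Let $I$ be the integral of $\log x$ over $A^\circ$ with respect to arc length. If $r\le1/2$, then (14) with $\xi=1-0.99r$ gives $\mu_+\ge(1+1.78r)\mu_-$. Pairing points with equal ordinates, one finds
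$$I\ge(\mu_+-\mu_-)\log x_1+1.02\mu_-\log(1-r^2)\ge0.8r(\mu_+-\mu_-)-1.19r^2\mu_-\ge0.1r^2\mu_+ .$$

If $r>1/2$, the right half contributes at least $\mu_+\log1.495>0.4\mu_+$. Points of $A^\circ$ on the left half, if there are any, have $x\in[\xi_1,\xi_2]$ with $\xi_1=\max\{1-r,0\}$ and $\xi_2=1-0.99r\le\xi_1+0.01$. Integrate (14) against $d\xi/\xi$, and use $\xi^{0.9}\log(1/\xi)<0.41$. The left half then subtracts at most
$$\frac{1.02\,\mu_+}{1.495^{0.9}}\left(\frac{\xi_2^{0.9}-\xi_1^{0.9}}{0.9}+\xi_2^{0.9}\log\frac1{\xi_2}\right)<0.31\mu_+ .$$
In both cases $I\ge0.09\rho^2\mu_+$, so the average is at least $\rho^2/25$. This proves (12). □

PROOF OF THEOREM 3:
Let $F$ be the quantile of the second best offspring in the ranking of the circle. It has density $\lambda(\lambda-1)F(1-F)^{\lambda-2}$. Given $F$, the best offspring is uniformly distributed on a lower set of measure $F$. If ties have positive probability, its distribution is a mixture of such distributions.

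If $r<\epsilon^2$, then $\Phi$ changes by at most $C\Lambda\epsilon^2\le C\epsilon$. Otherwise apply Lemma 6 for $F\in[\epsilon^2,a]$. For all other $F$ use the lower bound $-C(\Lambda+\log(1/F))$, which follows from (9). Integration against the density gives
$$\mathsf E\,\Phi(X^+)-\Phi(X)\ge-C\lambda^2\big(\epsilon+1/\Lambda+\Lambda(1-a)^\lambda\big)$$
for every parent $X\neq0$ and every step size.

Choose $\Lambda=\min\{1/\epsilon,(1-a)^{-\lambda/2}\}$. Since $\Phi-\log\|z\|$ is bounded, the drift argument shows that under every rule
$$\liminf_{j\to\infty}\frac1j\log\|X_j\|\ge-C\lambda^2\big(\epsilon+(1-a)^{\lambda/2}\big)\qquad\text{w.p.1.}$$
The theorem follows from $f(z)\ge\|z\|^2$ and $\epsilon=(2/Q)^{1/k}$. □

## 5 Conclusions

For large $Q$, the three theorems give the following bounds on the optimal rate w.p.1 in the plane.

| Number of offspring | The function $f_Q$ | Every positive definite quadratic |
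|---|---|---|
| $\lambda=2$ | at most $c_2^*<1$ | at most $c_2^*<1$ |
| $\log Q\le\lambda\le Q^{\eta/4}$ | at least $1-2C\,Q^{-\eta/2}$ | at most $2\pi/(\lambda+1)$ |
| $\lambda\ge7\sqrt Q$ | at most $1/2$ | at most $2\pi/(\lambda+1)$ |

Tab. 1: Bounds on $c_\lambda(f)$.

The optimal rate is thus not monotone in $\lambda$, and for intermediate $\lambda$ the class considered by Rudolph is polynomially harder than its quadratic members. Letting $Q\to\infty$ in Theorem 3 also gives $1-c_\lambda^*\le C\lambda^2e^{-\eta\lambda}$, so the constant of Theorem 2 must approach 1 at least exponentially fast. The function $f_Q$ is not twice differentiable at its minimum. It exploits the fact that Rudolph's class requires only a Lipschitz gradient.

Some limitations should be noticed. The rule of Theorem 2 uses complete knowledge of $f$. It shows what step size control can achieve in principle, but it is not a practical method, whereas Theorem 3 applies to practical rules as well. The constant $c_\lambda^*$ comes from a compactness argument and is not explicit, and the exponent $\eta$ obtained here is very small. The true order of $1-c_\lambda^*$ and the best exponent remain open.
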